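\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Non-Markov property via quadratic variation]
{Non-Markov property of certain Dyson-type eigenvalue processes
via quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60B20, 60J25, 60J60, 60J65}
\keywords{non-Markov property, eigenvalue process, Dyson's model,
squared Bessel process, quadratic variation}

\begin{document}

\begin{abstract}
A short proof, based on quadratic variation, is given of
Fukushima--Tanida--Yano's theorem: if the off-diagonal entries of Dyson's
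$2\times2$ matrix process, or of its Bessel analogue, started from zero,
are multiplied by $\sqrt c$, then the ordered eigenvalues form a Markov
process exactly when $c=0$ or $c=1$. For Brownian entries the theorem is
extended to every matrix size $N\ge2$.
\end{abstract}

\maketitle

\section{Introduction}

Dyson's model \cite{Dys62} arises from the case $c=1$ of the
$N\times N$ Hermitian matrix-valued process $\Xi^c_N$, $c\ge0$, with entries
\begin{equation}\label{eq:XiN}
(\Xi^c_N)_{i,i}=B_{i,i},\qquad
(\Xi^c_N)_{i,j}=\overline{(\Xi^c_N)_{j,i}}=\sqrt{c/2}\,B_{i,j}
\quad (i<j).
\end{equation}
Here the $B_{i,i}$ are real, the $B_{i,j}$ with $i<j$ are all real, all
complex or all quaternionic ($\beta=1$, $2$ or $4$), and their real
coordinates are independent standard Brownian motions starting from $0$.
For $c=1$ the eigenvalues form a Markov process by themselves.

Fukushima, Tanida and Yano \cite{FTY10} asked whether this survives a
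change of $c$, and they settled the question for $N=2$. At that size the
eigenvalues depend on $B_{1,2}$ only through the Bessel process
$|B_{1,2}|$, which leads to the more general model
\begin{equation}\label{eq:Xi}
\Xi^{c,\delta}(t)=
\begin{pmatrix}
B_1(t) & \sqrt{c/2}\,\xi^\delta(t)\\
\sqrt{c/2}\,\xi^\delta(t) & B_2(t)
\end{pmatrix}.
\end{equation}
The standard Brownian motions $B_1,B_2$ and the Bessel process $\xi^\delta$
of dimension $\delta>0$ are independent, and all three start from $0$.
Write $\Lambda^{c,\delta}=(\lambda_1,\lambda_2)$ for the eigenvalues of
\eqref{eq:Xi} in decreasing order.

\begin{Thm}[\cite{FTY10}]\label{thm:Lambda}
Let $c\ge0$ and $\delta>0$. The Markov property holds for
$\Lambda^{c,\delta}$ when $c\in\{0,1\}$ and fails for every other $c$.
\end{Thm}

The substance of this theorem lies in a one-dimensional statement.

\begin{Thm}[\cite{FTY10}]\label{thm:Bessel}
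Let $c\ge0$, and suppose that $X$ and $Y$ are independent squared Bessel
processes of dimensions $\delta_1,\delta_2>0$ with $X(0)=Y(0)=0$.
The Markov property holds for $Z=cX+Y$ when $c\in\{0,1\}$ and fails for
every other $c$.
\end{Thm}

The proof in \cite{FTY10} writes the conditional density of $Z(2)$ given
$Z(\varepsilon)$ and $Z(1)$ as a ratio of multiple integrals of Bessel
kernels, and follows it through three successive limits by means of Bessel
function asymptotics and Laplace's method. In this note we replace that
analysis by one observation. The quadratic variation of $Z$ grows at the
rate $4(c^2X+Y)$, and the rate at time $1$ can be read from the path of $Z$
on either side of $1$. If $Z$ is Markov, the rate must therefore be a
function of $Z(1)$, which it is not unless $c^2=c$.

The same observation answers the question of \cite{FTY10} for every size.
We are not aware of an earlier proof for $N\ge3$.

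\begin{Thm}\label{thm:N}
Let $N\ge2$, $\beta\in\{1,2,4\}$ and $c\ge0$. The process $\Lambda^c_N$ of
ordered eigenvalues of \eqref{eq:XiN} is Markov exactly when
$c\in\{0,1\}$.
\end{Thm}

The reduction in Section \ref{sec:eigen} and the treatment of $c=0,1$ for
$N=2$ follow \cite{FTY10}. The ideas in our argument also have precedents.
The use of brackets to recover the components of a quadratic Brownian
functional goes back at least to Yor \cite{Yor79}. Adler, Nordenstam and
van Moerbeke \cite[Sect.~7]{ANvM14} show that the spectra of three
consecutive minors of Dyson's matrix process are not jointly Markov by
exhibiting a covariation rate that is not a function of those spectra.
Perruchaud \cite{Per21} uses a similar criterion, for a drift, in a kinetic
version of Dyson's model. Lemma \ref{lem:key} below is a criterion of this
type. It concerns a single initial law and needs no generator.

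We use the following terminology. For a process $V$ and an interval $I$,
let $\cF^V_I$ be the $\sigma$-field generated by $V(t)$, $t\in I$, and the
null sets. We call $V$ \emph{Markov} if
\begin{equation}\label{eq:Markov}
E\bigl[F\mid\cF^V_{[0,t]}\bigr]=E\bigl[F\mid V(t)\bigr]\quad\text{a.s.}
\end{equation}
for every $t\ge0$ and every $\cF^V_{[t,\infty)}$-measurable $F\ge0$.
Thus the negative assertions above exclude time-inhomogeneous Markov
processes too. For $c\in\{0,1\}$ the proofs show that the processes are
time-homogeneous.

\section{Reduction of the eigenvalue processes to weighted sums}
\label{sec:eigen}

\begin{proof}[Proof of Theorem \ref{thm:Lambda}, assuming
Theorem \ref{thm:Bessel}]
The processes
\[
S=(B_1+B_2)/\sqrt2,\qquad X=(\xi^\delta)^2,\qquad Y=(B_1-B_2)^2/2
\]
are independent. The first is a Brownian motion, and the other two are
squared Bessel processes of dimensions $\delta$ and $1$ starting from $0$.
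With $Z=cX+Y$, the characteristic equation of \eqref{eq:Xi} gives
\[
\lambda_1=\frac{S+\sqrt Z}{\sqrt2},\qquad
\lambda_2=\frac{S-\sqrt Z}{\sqrt2}.
\]
This change of variables is a homeomorphism from $\bR\times[0,\infty)$ onto
$\{\lambda_1\ge\lambda_2\}$, so $\Lambda^{c,\delta}$ is Markov exactly when
$(S,Z)$ is.

Let $F,G\ge0$ be measurable with respect to $\cF^S_{[t,\infty)}$ and
$\cF^Z_{[t,\infty)}$, respectively. Since $S$ is Markov and independent
of $Z$,
\begin{align*}
E\bigl[FG\mid\cF^{(S,Z)}_{[0,t]}\bigr]
&=E[F\mid S(t)]\,E\bigl[G\mid\cF^Z_{[0,t]}\bigr],\\
E[FG\mid S(t),Z(t)]
&=E[F\mid S(t)]\,E[G\mid Z(t)].
\end{align*}
Hence $(S,Z)$ is Markov exactly when $Z$ is: take $F=1$ for one direction,
and use the monotone class theorem for the other.
Theorem \ref{thm:Bessel} now applies.
\end{proof}

\section{Quadratic variation of squared Bessel processes}

We collect the textbook facts that are needed. A squared Bessel process
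of dimension $\delta>0$ starting from $0$ is the continuous nonnegative
Markov process that solves
\[
dX(t)=2\sqrt{X(t)}\,dW(t)+\delta\,dt,\qquad X(0)=0,
\]
where $W$ is a Brownian motion. The variable $X(1)$ has a gamma law, and in
particular a density \cite[Cor.~XI.1.4]{RY99}. The sum of independent
squared Bessel processes of dimensions $\delta_1$ and $\delta_2$ is a
squared Bessel process of dimension $\delta_1+\delta_2$
(Shiga--Watanabe \cite{SW73}; see \cite[Thm.~XI.1.2]{RY99}).

For $X$ and $Y$ as in Theorem \ref{thm:Bessel}, put
\begin{equation}\label{eq:ZQ}
Z=cX+Y,\qquad Q=c^2X+Y.
\end{equation}
We have $d\langle X\rangle=4X\,dt$ and $d\langle Y\rangle=4Y\,dt$, while
$\langle X,Y\rangle=0$ by independence. Thus $d\langle Z\rangle=4Q\,dt$.
The bracket of a continuous semimartingale is the limit in probability of
its sums of squared increments \cite[Sect.~IV.1]{RY99}. So for $0\le a<b$,
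with $t_k=a+k(b-a)/n$,
\begin{equation}\label{eq:QV}
\sum_{k=1}^n\{Z(t_k)-Z(t_{k-1})\}^2\longrightarrow4\int_a^bQ(t)\,dt
\end{equation}
in probability as $n\to\infty$.

\section{Non-Markov property of the weighted sums}

We keep the notation \eqref{eq:ZQ}. Theorem \ref{thm:Bessel} needs only the
case $V=Z$ of the next lemma.

\begin{Lem}\label{lem:key}
Suppose that $Z=f(V)$ for an $\bR^d$-valued Markov process $V$ and a Borel
function $f$. Then $Q(1)=g(V(1))$ a.s.\ for some Borel function $g$.
\end{Lem}

\begin{proof}
The convergence \eqref{eq:QV} is almost sure along a subsequence, so
$\int_a^bQ(t)\,dt$ is $\cF^V_{[a,b]}$-measurable. Since $Q$ is continuous,
\[
Q(1)=\lim_{n\to\infty}n\int_{1-1/n}^{1}Q(t)\,dt
=\lim_{n\to\infty}n\int_{1}^{1+1/n}Q(t)\,dt .
\]
Hence $Q(1)$ is measurable with respect to both $\cF^V_{[0,1]}$ and
$\cF^V_{[1,\infty)}$, and \eqref{eq:Markov} gives
\[
Q(1)=E\bigl[Q(1)\mid\cF^V_{[0,1]}\bigr]=E[Q(1)\mid V(1)]
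\quad\text{a.s.}\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Bessel}]
For $c=0$ and $c=1$, the process $Z$ is a squared Bessel process, of
dimension $\delta_2$ and $\delta_1+\delta_2$ respectively, and so is Markov.

Let $c\notin\{0,1\}$. The pair $(X(1),Y(1))$ has a density on $\bR^2$.
So does $(Z(1),Q(1))$, because the linear map \eqref{eq:ZQ} has determinant
$c-c^2\ne0$. If $Z$ were Markov, Lemma \ref{lem:key} would place
$(Z(1),Q(1))$ almost surely on the graph of a Borel function. Such a graph
has Lebesgue measure zero by Fubini's theorem, a contradiction.
\end{proof}

The proofs of Theorems \ref{thm:Lambda} and \ref{thm:Bessel} are now complete.

\begin{Rem}
The argument of \cite{FTY10} detects the failure of the Markov property
from the values of $Z$ at three times. This too can be done without
asymptotics. Let $0<s<1<u$. Since $Z$ has constant drift and bracket
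$4\int Q\,dt$, and $Q$ has constant drift,
\[
E[Z(u)^2\mid X(1),Y(1)]=4(u-1)Q(1)+p_u(Z(1))
\]
for a deterministic polynomial $p_u$. The laws of $X$ and $Y$ are invariant
under the time inversion $X(t)\mapsto t^2X(1/t)$ (see \cite{SW73,Wat75}),
whence
\[
E[Z(s)^2\mid X(1),Y(1)]=4s^3(1-s)Q(1)+s^4p_{1/s}(Z(1)).
\]
Given $(X(1),Y(1))$, the variables $Z(s)$ and $Z(u)$ are independent.
Therefore
\[
\Cov\bigl(Z(s)^2,Z(u)^2\mid Z(1)\bigr)
=16s^3(1-s)(u-1)\Var\bigl(Q(1)\mid Z(1)\bigr).
\]
For $c\notin\{0,1\}$ we have seen that $Q(1)$ is not a function of $Z(1)$,
so the right side is positive with positive probability. Thus
$(Z(s),Z(1),Z(u))$ is not a Markov chain for any such $s$ and $u$.
\end{Rem}

\section{Eigenvalue processes of matrices of arbitrary size}

\begin{proof}[Proof of Theorem \ref{thm:N}]
Let $\mathcal H$ be the real vector space of $N\times N$ Hermitian matrices
over the reals, the complex numbers or the quaternions, according to
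$\beta$. Each $H\in\mathcal H$ is conjugate, by a unitary matrix over the
same scalars, to a real diagonal matrix. Let $\lambda(H)\in\bR^N$ list these
eigenvalues in decreasing order, so that
$|\lambda(H)|^2=\sum_{i,j}|H_{i,j}|^2$.

For $c=1$, the process $\Xi^1_N$ is the standard Brownian motion on
$\mathcal H$ for this norm, and its law is invariant under unitary
conjugation. Hence the law of the process $\lambda(H+\Xi^1_N(\cdot))$
depends on $H$ only through $\lambda(H)$. Since $\Xi^1_N$ has stationary
independent increments, $\Lambda^1_N$ is Markov. For $c=0$ the same argument
applies with diagonal $H$ and conjugation by permutation matrices.

Now let $c\notin\{0,1\}$ and suppose that $\Lambda^c_N$ is Markov. We have
\[
|\Lambda^c_N|^2=cX+Y=Z,\qquad
X=\sum_{i<j}|B_{i,j}|^2,\qquad Y=\sum_iB_{i,i}^2,
\]
where $X$ and $Y$ are independent squared Bessel processes of dimensions
$\beta N(N-1)/2$ and $N$. By Lemma \ref{lem:key}, $Q(1)$ is a.s.\ a Borel
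function of $\Lambda^c_N(1)$. The same is then true of
$Y(1)=\{Q(1)-cZ(1)\}/(1-c)$.

Put $D(H)=\sum_iH_{i,i}^2$, so that $Y(1)=D(\Xi^c_N(1))$. Since $c>0$, the
matrix $\Xi^c_N(1)$ has an everywhere positive density on $\mathcal H$.
Thus there is a Borel function $h$ with $D(H)=h(\lambda(H))$ for Lebesgue
almost every $H$. Let $R$ be the rotation by $\pi/4$ in the first two
coordinates. The linear bijection $H\mapsto RHR^{-1}$ of $\mathcal H$
preserves eigenvalues and null sets. Hence $D(RHR^{-1})=D(H)$ for almost
every $H$, and by continuity for every $H$. For $H=\diag(1,0,\dots,0)$ this
reads $1/2=1$, a contradiction.
\end{proof}

\end{document}
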